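# The Optimal Constant in the Quantile Bound for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu et al. (2021) bounded the $l_2$ radius that randomized smoothing can certify at confidence $g$ when an origin-symmetric noise puts mass $m>g$ in a given ball. We determine the best possible form of this bound and find a transition at $m=3/2-g$. Below the transition the optimal constant has a closed form, which is exact in all sufficiently large dimensions. For the median, $m=1/2$, it is exact in every dimension $d\ge3$ unless $1-g$ is exponentially small in $d$. Above the transition we find the first two terms of the optimal constant, over all noise distributions. The second term has relative order $d^{-2/3}$ and is given by the first zero of the Airy function. In both regimes, mixtures of uniform distributions on concentric balls match the upper bounds.

## 1 INTRODUCTION

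Randomized smoothing classifies an input by a majority vote over noisy copies. If the winning class has probability $g>1/2$ under the noise distribution $q$, the prediction is provably constant on an $l_2$ ball of some radius $r_q(g)$ (Cohen et al., 2019). Large noise harms accuracy, so one wants to know how much radius a given amount of noise can buy.

Wu et al. (2021) measure the noise $Z\sim q$ by $\Psi(R;q)=\mathbb P(\|Z\|_2<R)$. Let $Q_d$ be the upper tail function of one coordinate of a uniform point on the unit sphere in $\mathbb R^d$. Their Theorem 1 states that, for continuous origin-symmetric $q$,

$$r_q(g)<R\,Q_d^{-1}(1-g/m)\qquad\text{if } m=\Psi(R;q)>g. \tag{1}$$

This gives no information for $m\le g$, and it leaves open how far the constant is from the truth. By scaling, the best possible constant is

$$\rho_d(m,g)=\sup\{r_q(g): q\text{ origin-symmetric on }\mathbb R^d,\ \Psi(1;q)\ge m\}.$$

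Our contributions are:

- an exact formula for $\rho_d$ when $g-\frac12<m<\frac32-g$, which includes a sharp bound in terms of the median of the noise norm;
- a two-term expansion of $\rho_d$ when $m>\frac32-g$, whose upper bound needs no assumption on $q$.

**Result Summary.** Let $Q$ be the standard Gaussian tail, and let $-z_0=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For fixed $m,g$ and large $d$,

$$\rho_d(m,g)=\begin{cases}\infty, & m<g-\frac12,\\[4pt] 2\,Q_{d+2}^{-1}\Big(\dfrac12-\dfrac{2g-1}{4m}\Big), & g-\frac12<m<\frac32-g,\\[8pt] \dfrac{u-v}{\sqrt d}\Big(1-z_0\Big(\dfrac{(u+v)^2}{2}\Big)^{1/3}d^{-2/3}+o(d^{-2/3})\Big), & \frac32-g<m\le1,\end{cases}$$

where $u=Q^{-1}(\frac{1-g}m)$ and $v=Q^{-1}(\frac1{2m})$. For $m\le\frac12$, the middle formula holds for every $d\ge3$ at which its value is at most $\frac13$.

## 2 RELATED WORK

Kumar et al. (2020) bound the certified radius for i.i.d. and generalized Gaussian noise. Blum et al. (2020) and Yang et al. (2020) treat general noise and obtain the order in $d$, without sharp constants. Yang et al. also show that ball-shaped level sets are optimal against infinitesimal $l_2$ perturbations when the volumes of the level sets are fixed. Our Theorem 1 concerns perturbations of finite size. We know of no earlier sharp form of (1), which Xia et al. (2024) take as their starting point.

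The closest recent work is in differential privacy. Wei et al. (2026) prove that Gaussian noise is asymptotically optimal at a given mean squared error in a high-privacy regime. Their error term is $o(1)$, and they leave rates open. Their Lemma 3.1 compares spherical noise with the Gaussian privacy profile of Balle and Wang (2018), and this comparison also underlies the leading term of our Theorem 2. Their reduction to spherical noise works at one fixed likelihood-ratio threshold. For a certified radius the threshold can depend on the direction of attack, so we need other arguments.

We borrow several further ideas. Proposition 3 is a calibration of the ball, as in the theory of nonlocal perimeters (Mazón et al., 2019). Our jumps have a fixed length, so the usual rearrangement argument for decreasing kernels is unavailable. The noise in Proposition 8 has geometric density levels, like the staircase mechanism of Geng and Viswanath (2016). Alghamdi et al. (2023) design noise from Schrödinger ground states, including Airy functions, in a different limit with many compositions.

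## 3 PRELIMINARIES

Throughout, $d\ge3$, $\frac12<g<1$ and $\gamma=g-\frac12$. We write $|\cdot|$ for the Euclidean norm and $B_t$ for the ball of radius $t$ about the origin. Noise distributions need not have densities.

A *test* is a measurable function $h:\mathbb R^d\to[0,1]$. It gives the probability that the base classifier misses the top class at each offset from the input. For a perturbation $\delta$, put

$$\alpha=\mathbb Eh(Z),\qquad \beta=\mathbb Eh(Z+\delta).$$

Call $\delta$ *safe* if every test with $\alpha\le1-g$ has $\beta<\frac12$. The certified radius $r_q(g)$ is the supremum of all $r$ such that every $|\delta|\le r$ is safe. This agrees with the definition of Wu et al.

**Proposition 1.** *Let $\Lambda=1/(1-2\gamma)$. If $\delta$ is safe, there is $\lambda\in[\frac12,\Lambda]$ such that*

$$\beta-\tfrac12<\lambda\big(\alpha-(1-g)\big)\quad\text{for all tests}. \tag{2}$$

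*If $q$ is origin-symmetric, we can take $\lambda\ge1$. Conversely, (2) with any $\lambda\ge0$ implies that $\delta$ is safe.*

*Proof.* Let $\beta^*(t)$ be the largest $\beta$ subject to $\alpha\le t$. It is concave in $t$, and the maximum is attained by the Neyman–Pearson lemma. Thus $\beta_0=\beta^*(1-g)<\frac12$. A supergradient $\lambda$ at $1-g$ gives $\beta\le\beta_0+\lambda(\alpha-(1-g))$, hence (2). The tests $h\equiv0$ and $h\equiv1$ give the range of $\lambda$.

For symmetric $q$, replacing $h$ by $1-h(\delta-\cdot)$ sends $(\alpha,\beta)$ to $(1-\beta,1-\alpha)$. Applying this to an optimal test gives $g\le\beta_0+\lambda(g-\beta_0)$, so $\lambda\ge1$. The converse is immediate. □

Let $U$ be uniform on the unit sphere. The density $f_d(y)\propto(1-y^2)^{(d-3)/2}$ of $U_1$ is log-concave, and it is nonincreasing for $y\ge0$. Given $r>0$, let $T_s=|se_1+rU|$. Then

$$\mathbb P(T_s\le t)=Q_d\Big(\frac{s^2+r^2-t^2}{2rs}\Big). \tag{3}$$

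The step $s\to T_s$ is reversible for the measure $\mathrm d(s^d)$, because translations preserve volume.

One coordinate of a uniform point in $B_1$ has tail $Q_{d+2}$. Cutting two balls along their radical hyperplane therefore gives, for $|\delta|=r$,

$$\frac{\operatorname{vol}((B_t+\delta)\setminus B_s)}{\operatorname{vol}B_t}=Q_{d+2}\Big(\frac{s^2-t^2-r^2}{2rt}\Big)-\frac{s^d}{t^d}\,Q_{d+2}\Big(\frac{s^2-t^2+r^2}{2rs}\Big). \tag{4}$$

This is nondecreasing in $r$, as one sees on each line parallel to $\delta$.

**Definition 1.** *A kernel is a measurable function $\phi:[0,\infty)^2\to[0,1]$. It is outward if $\phi(t,s)=0$ for $s\le t$. We put*

$$a_\phi(s)=\mathbb E\phi(T_s,s),\qquad b_\phi(s)=\mathbb E\phi(s,T_s).$$

For each $\delta$, a kernel defines the test $h(z)=\phi(|z-\delta|,|z|)$, with values $\alpha_\delta,\beta_\delta$. For $\delta=rU$,

$$\mathbb E\alpha_\delta=\mathbb Ea_\phi(|Z|),\qquad \mathbb E\beta_\delta=\mathbb Eb_\phi(|Z|). \tag{5}$$

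## 4 THE EXACT BOUND ON THE $l_2$ RADIUS

We first note that a half-space already improves (1) for every $d$ and every $g<m<1$.

**Proposition 2.** *If $m>2\gamma$, then $\rho_d(m,g)\le Q_d^{-1}\big(1-\frac gm+\frac{1-m}{2m}\big)$.*

*Proof.* Let $r$ be the right side and $\delta=rU$. The test $1\{\langle z,\delta\rangle\ge r^2\}$ has $\beta\ge\frac12$ by symmetry. Also $\mathbb E\alpha\le mQ_d(r)+\frac{1-m}2=1-g$. Hence some $\delta$ is unsafe. □

The exact bound needs a finer test. For the rest of this section let $\gamma<m<1-\gamma$, and put

$$\tau=\frac\gamma m,\qquad\theta=\frac{1-\tau}2,\qquad r=2Q_{d+2}^{-1}(\theta),\qquad L=\frac\gamma{1-\gamma}<\tau.$$

We assume $r\le\frac13$, which holds for large $d$. Define

$$\nu=Q_d(r/2),\qquad D(s)=\mathbb P(T_s>s)-\mathbb P(T_s<s)=1-2Q_d\Big(\frac r{2s}\Big).$$

We need three elementary facts. First, (4) and reversibility give

$$\int_0^1\mathbb P(T_s\ge1)\,\mathrm d(s^d)=\int_0^1D(s)\,\mathrm d(s^d)=\tau. \tag{6}$$

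Second, a solid cap is a sector minus a cone, so

$$\nu-\theta=\frac r2\int_{r/2}^1yf_d(y)\,\mathrm dy\le\frac r2\cdot\frac{1+r/2}2\,\nu\le\frac\nu{10}.$$

Since $Q_d(y)/(1-y)$ is nonincreasing on $[0,1)$, we also have $Q_d(\frac12)\le0.6\nu$. Hence

$$\theta\ge0.9\nu,\qquad D(r)\ge\tau. \tag{7}$$

Third, $D$ is a concave function of $1/s$ that vanishes at zero, so $sD(s)$ is nondecreasing. By (6), $\tau\le\frac d{d-1}D(1)\le\frac32D(1)$. Therefore

$$D(s)\ge\frac{2\tau}{3s}\qquad(s\ge1). \tag{8}$$

**Proposition 3.** *There is a function $\psi:[0,1)\to[0,1]$ with the following property. If an outward kernel satisfies $\phi(t,s)=\psi(t)$ for $t<s<1$ and $\phi(t,s)=1$ for $t<1\le s$, then $b_\phi-a_\phi=\tau$ on $[0,1)$.*

*Proof.* Let $n(s)=\mathbb P(s<T_s<1)$, which is continuous and positive on $[0,1)$. For $t<s$, the density of $T_s$ is

$$K(s,t)=\frac t{rs}\,f_d\Big(\frac{s^2+r^2-t^2}{2rs}\Big)\le\frac{f_d(0)}r .$$

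The argument of $f_d$ is positive and has $s$-derivative $(s^2+t^2-r^2)/(2rs^2)$. So $K(s,t)$ is nonincreasing in $s$ for $s>\max(t,r)$.

Let $F$ be bounded and nonincreasing on $[0,1)$, nonnegative on $[0,r]$, and satisfy $\int_0^1F\,\mathrm d(s^d)=0$. By Picard iteration, the Volterra equation

$$n(s)\psi(s)=F(s)+\int_0^s\psi(t)K(s,t)\,\mathrm dt \tag{9}$$

has a unique locally bounded solution on $[0,1)$. We claim that this solution is nonnegative.

To see this, solve (9) with the right side replaced by its positive part, again by Picard iteration. This gives some $\psi\ge0$. Suppose that, for this $\psi$, the right side of (9) is negative at $s_0$. Then $F(s_0)<0$, so $s_0>r$. By monotonicity,

$$F(s)+\int_0^{s_0}\psi(t)K(s,t)\,\mathrm dt<0\qquad(s_0\le s<1).$$

Integrating over $[s_0,1)$ and using reversibility yields

$$J:=\int_0^{s_0}\psi(t)\,\mathbb P(s_0<T_t<1)\,\mathrm d(t^d)<\int_0^{s_0}F\,\mathrm d(s^d).$$

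On the other hand, $n(s)\psi(s)-\int_0^s\psi(t)K(s,t)\,\mathrm dt\ge F(s)$ everywhere. By reversibility, the integral of the left side over $[0,s_0]$ equals $J$. This is a contradiction. So $\psi$ solves (9), and the claim follows.

Apply the claim to

$$F_1(s)=\tau-\mathbb P(T_s\ge1),\qquad F_2(s)=D(s)-\tau.$$

Both are nonincreasing by (3), and both have mean zero by (6). They are nonnegative on $[0,r]$, by $2r<1$ and (7) respectively. Since $F_1+F_2=n(s)-\mathbb P(T_s<s)$, uniqueness shows that the two solutions sum to $1$. The solution for $F_1$ therefore lies in $[0,1]$, and (9) for $F_1$ is the identity $b_\phi-a_\phi=\tau$. □

We next extend the kernel outside the ball. The extension must compensate for the dependence of $\lambda$ in (2) on $\delta$.

**Proposition 4.** *Suppose that (a) $m\le\frac12$, or (b) $d$ is sufficiently large in terms of $m$ and $g$. Then there is an outward kernel $\chi$, equal to $1$ for $t<1\le s$, such that*

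$$a_\chi(s)\le(1-2\gamma)\,b_\chi(s)+\frac{(1-\gamma)(1-\gamma-m)}\gamma\,D(s)\qquad(s\ge1). \tag{10}$$

*Proof.* (a) Here $\gamma\le\tau/2$. By (8) it suffices to prove

$$a_\chi(s)\le2\theta\,b_\chi(s)+\frac{2\theta(1+2\theta)}{3s}. \tag{11}$$

For $t<s$, set $\chi(t,s)=1$ if $t<1$ or $t^2\le\min(1+r^2,\,s^2-r^2)$. Set $\chi=0$ otherwise. Put $s_1=\sqrt{1+2r^2}\le\frac{10}9$.

If $1\le s^2\le1+r^2$, then $b_\chi(s)=\frac12$ and $a_\chi(s)=\mathbb P(T_s<1)\le\nu$. The right side of (11) is at least $1.6\,\theta\ge\nu$.

If $s^2>1+r^2$, then (3) gives

$$a_\chi(s)=Q_d\Big(\max\Big\{\frac rs,\frac{s^2-1}{2rs}\Big\}\Big).$$

The function $sa_\chi(s)$ increases up to $s_1$. After $s_1$ it is nonincreasing, because $y=(s^2-1)/(2rs)$ satisfies $sy'\ge1$, and $Q_d(y)\le f_d(y)$ for $y\ge0$.

Now $r/s_1\ge\frac32\cdot\frac r2$. Since $2Q_d$ is log-concave and equals $1$ at zero,

$$Q_d(r/s_1)\le\nu\sqrt{2\nu}\le\tfrac12\nu(1+2\nu).$$

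Using $\nu\le\frac12$ and (7), we conclude that

$$sa_\chi(s)\le\tfrac59\nu(1+2\nu)\le0.6\,\nu(1+1.8\,\nu)\le\tfrac23\theta(1+2\theta).$$

(b) As $d\to\infty$, $D(s)\to1-2Q(Q^{-1}(\theta)/s)$. At $s=1$ the limit is $\tau>L$. So we can fix $\epsilon>0$ such that, for large $d$, we have $r\le\epsilon$ and $D\ge L$ on $[1,1+2\epsilon]$.

Let $H$ equal $1$ on $[0,1]$, decrease linearly to $0$ at $1+\epsilon$, and vanish afterwards. Put $\chi(t,s)=H(t)1\{t<s\}$. For $s>1+2\epsilon$ we have $a_\chi(s)=0$. For $1\le s\le1+2\epsilon$ we have $b_\chi=H(1+D)/2$ and

$$a_\chi\le H\,\frac{1-D}2+\frac r\epsilon\le\frac{1-L}{1+L}\,b_\chi+\frac r\epsilon=(1-2\gamma)b_\chi+\frac r\epsilon .$$

On this interval the last term of (10) is at least a positive constant, while $r\to0$. □

**Theorem 1.** *Let $g-\frac12<m<\frac32-g$. Then*

$$\rho_d(m,g)=2\,Q_{d+2}^{-1}\Big(\frac12-\frac{2g-1}{4m}\Big)$$

*for all $d\ge d_0(m,g)$. If $m\le\frac12$, the equality holds for every $d\ge3$ at which the right side is at most $\frac13$.*

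*Proof. Upper bound.* Let $q$ be origin-symmetric with $m'=\Psi(1;q)\ge m$. Suppose that every $\delta$ of length $r$ is safe. Inequality (2) rearranges to

$$\beta-\alpha-\gamma<\frac{\lambda-1}{\lambda+1}\big(\alpha+\beta-(1-\gamma)\big).$$

For $1\le\lambda\le\Lambda$ the fraction lies in $[0,L]$. So every test, in every direction, satisfies

$$\beta-\alpha<\gamma+L\big(\alpha+\beta-(1-\gamma)\big)_+. \tag{12}$$

Put $\eta=(1-\gamma-m)/(1-m)\in(0,1)$. Define an outward kernel, for $t<s$, by

$$\phi(t,s)=\begin{cases}\psi(t),&s<1,\\ \eta+(1-\eta)\chi(t,s),&s\ge1.\end{cases}$$

Proposition 3 gives $b_\phi-a_\phi=\tau$ for $s<1$. For $s\ge1$, inequality (10) is equivalent to

$$b_\phi-a_\phi=\eta D+(1-\eta)(b_\chi-a_\chi)\ge L(1-\eta)(a_\chi+b_\chi).$$

Let

$$N_\delta=\mathbb E_Z\Big[1\{|Z|\ge1\}\big(\chi(|Z|,|Z+\delta|)+\chi(|Z+\delta|,|Z|)\big)\Big]\ge0 .$$

Averaging over $\delta=rU$ and using (5), we get

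$$\mathbb E(\beta_\delta-\alpha_\delta)\ge m'\tau+L(1-\eta)\,\mathbb EN_\delta. \tag{13}$$

By origin symmetry,

$$\alpha_\delta+\beta_\delta=\mathbb E_Z\big[\phi(|Z+\delta|,|Z|)+\phi(|Z|,|Z+\delta|)\big].$$

At most one of the two terms is nonzero. Since $m+(1-m)\eta=1-\gamma$, every $\delta$ satisfies

$$\alpha_\delta+\beta_\delta\le m'+(1-m')\eta+(1-\eta)N_\delta\le1-\gamma+(m'-m)+(1-\eta)N_\delta .$$

Insert this into (12), average, and compare with (13). The result is $m'\tau<m\tau+L(m'-m)$, which contradicts $L<\tau$.

*Lower bound.* Take $q=m\,\mathrm{Unif}(B_1)+(1-m)\,\mathrm{Unif}(B_N)$ and fix $r'<r$. By (4), all tests and all $|\delta|\le r'$ satisfy

$$\beta-\alpha\le m\big(1-2Q_{d+2}(r'/2)\big)+1-2Q_{d+2}\big(r'/(2N)\big).$$

For large $N$ this is less than $m\tau=\gamma$. So (2) holds with $\lambda=1$. □

The same mixture shows that $\rho_d(m,g)=\infty$ for $m<\gamma$.

**Corollary 1.** *Let $d\ge3$ and $1-g\ge Q_{d+2}(1/6)$. Every origin-symmetric $q$ satisfies*

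$$r_q(g)\le2\,Q_{d+2}^{-1}(1-g)\cdot\operatorname{median}|Z|,$$

*and the constant cannot be lowered for any such $d$ and $g$.*

*Proof.* Take $m=\frac12$, rescale, and let $R$ decrease to the median. □

Since $Q_d(y)\le e^{-dy^2/2}$ for $y\ge0$, the condition holds whenever $1-g\ge e^{-d/72}$. For CIFAR-10, where $d=3072$, this includes all $g\le1-10^{-18}$.

**Discussion.** Bound (1) allows a large radius to be bought by making only a fraction $1-g$ of the noise samples very large. Corollary 1 excludes this. At fixed $g$, a constant radius requires half of the samples to have norm $\Omega(\sqrt d)$.

## 5 SECOND-ORDER BOUND FOR $l_2$

Now fix $1-\gamma<m\le1$. Put $u=Q^{-1}(\frac{1-g}m)$ and $v=Q^{-1}(\frac1{2m})$. The condition on $m$ says that $u+v>0$. Define

$$\mu_*=u-v,\quad \ell_*=\frac{u^2-v^2}2,\quad\lambda_*=e^{\ell_*}>1,\quad\sigma^3=\frac{2\ell_*^2}{\mu_*^2}=\frac{(u+v)^2}2,\quad A=z_0\sigma .$$

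Constants in this section never depend on $d$, $q$, $s$ or $\lambda\in[\frac12,\Lambda]$.

**Definition 2.** *With $\ell=\log\lambda$, the Gaussian profile is*

$$\Delta(\mu,\lambda)=Q\Big(\frac\ell\mu-\frac\mu2\Big)-\lambda\,Q\Big(\frac\ell\mu+\frac\mu2\Big)>0.$$

Let $\varphi$ be the standard Gaussian density, and put $\kappa=\varphi(\frac\ell\mu-\frac\mu2)=\lambda\varphi(\frac\ell\mu+\frac\mu2)$. We write $\kappa_*$ for its value at $(\mu_*,\lambda_*)$. Differentiation gives

$$\partial_\mu\Delta=\kappa,\qquad\partial_\lambda\Delta=-Q\Big(\frac\ell\mu+\frac\mu2\Big),\qquad\lambda^2\partial_\lambda^2\Delta=\frac\kappa\mu. \tag{14}$$

The tangent to $m\Delta(\mu_*,\cdot)$ at $\lambda_*$ is $mQ(v)-\lambda mQ(u)=\frac12-\lambda(1-g)$. Hence $\lambda_*<\Lambda$, and for some $c>0$,

$$m\Delta(\mu_*,\lambda)\ge\tfrac12-\lambda(1-g)+c(\lambda-\lambda_*)^2\qquad(\tfrac12\le\lambda\le\Lambda). \tag{15}$$

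We also use the following estimate of Diaconis and Freedman (1987):

$$\sup_y|Q_d(y/\sqrt d)-Q(y)|=O(1/d). \tag{16}$$

### 5.1 The tests

**Proposition 5.** *For $0<A'<A$ there is a smooth, compactly supported $\xi:\mathbb R\to\mathbb R$ such that*

$$\tfrac12\xi(y)^2+\ell_*\xi'(y)\le-\mu_*^2(y+A')\qquad(y\le0).$$

*Proof.* Choose $A''\in(A',A)$. The function $w(y)=\mathrm{Ai}(-(y+A'')/\sigma)$ is positive for $y<A-A''$. By the Airy equation, $\xi_0=2\ell_*w'/w$ satisfies

$$\tfrac12\xi_0^2+\ell_*\xi_0'=2\ell_*^2\,w''/w=-\mu_*^2(y+A'').$$

Also $\xi_0(y)=O(\sqrt{|y|})$ as $y\to-\infty$.

Let $M>A''$. Multiply $\xi_0$ by a smooth $[0,1]$-valued cutoff that equals $1$ on $[-M,0]$, is supported in $[-2M,(A-A'')/2]$, and has derivative $O(1/M)$ on the negative axis. For $y\le-M$, the left side of the desired inequality is then at most $-\mu_*^2(y+A'')+O(M^{-1/2})$. Take $M$ large. □

**Proposition 6.** *Fix $0<A_1<A$ and let $G(s)=(4-s^2)_+$. There are $c,C>0$ such that the following holds when $d$ is large and $\mu=r\sqrt d$ is close enough to $\mu_*$. For each $\lambda\in[\frac12,\Lambda]$ there is a kernel whose functions $a,b$ satisfy, for all $s\ge0$,*

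$$b-\lambda a\ge(\Delta_1-3c)\,1\{s<1\}+cG(s)-C/d, \tag{17}$$

$$\max\{a(1-a),\,b(1-b)\}\le Cs^2\,1\{s\le2\}+C/d, \tag{18}$$

*where $\Delta_1=\Delta(\mu,\lambda)+(\kappa_*\mu_*A_1-C|\lambda-\lambda_*|)\,d^{-2/3}\ge3c$.*

*Proof.* Take $\xi$ from Proposition 5 for some $A'\in(A_1,A)$. Put $\varepsilon=d^{-1/3}$, $y(s)=\varepsilon^{-2}\log s$ and $H=\min(1,G/3)$. Define

$$\phi(t,s)=H(t)\,1\big\{d\log(s/t)>\ell+\varepsilon\,\xi(y(t))\big\}.$$

We set $\phi(t,0)=0$, and $\phi(0,s)=1$ for $s>0$. Then $a(0)=0$ and $b(0)=1$ are the limits as $s\to0$, so it suffices to treat $s>0$.

*Gaussian approximation.* Uniformly in $s>0$ and bounded $t$,

$$\mathbb P\big(d\log(T_s/s)>t\big)=Q\Big(\frac{ts}\mu-\frac\mu{2s}\Big)+O(1/d). \tag{19}$$

Indeed, (3) and (16) give this formula with $t$ on the right replaced by $\frac d2(e^{2t/d}-1)=t(1+O(1/d))$. The replacement costs $O(1/d)$, because

$$\Big|\frac{ts}\mu\Big|\,\varphi\Big(\frac{ts}\mu-\frac\mu{2s}\Big)\le e^{t/2}\,\Big|\frac{ts}\mu\Big|\,\varphi\Big(\frac{ts}\mu\Big)=O(1).$$

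Moreover, $\mathbb E|H(T_s)-H(s)|=O(1/d)$. This difference vanishes for $s\le\frac12$, and otherwise $|T_s-s|\le r^2/s+2r|U_1|$.

*Expansion.* Write $y=y(s)$ and $X=d\log(s/T_s)$. The indicator in $a(s)$ is that of $X>\ell+\varepsilon\xi(y-\varepsilon X)$. Once $\varepsilon^2\|\xi'\|_\infty<1$, this event is $X>\ell_2$, where

$$\ell_2=\ell_1-\varepsilon^2\ell\,\xi'(y)+O(\varepsilon^3),\qquad \ell_1=\ell+\varepsilon\xi(y).$$

Therefore, up to errors $O(1/d)$,

$$b=H(s)\,Q\Big(\frac{\ell_1s}\mu-\frac\mu{2s}\Big),\qquad a=H(s)\,Q\Big(\frac{\ell_2s}\mu+\frac\mu{2s}\Big).$$

For $s\le\frac12$, both $a$ and $1-b$ are thus $O(s^2+1/d)$. For $s>2$, both $a$ and $b$ are $O(1/d)$. This proves (18).

Let $\xi$ be supported in $[1-M,M-1]$. For $|y|>M$ we have $\ell_1=\ell_2=\ell$. For $|y|\le M$ we have $s=1+O(\varepsilon^2)$. The derivative of $t\mapsto Q(\frac t\mu-\frac\mu2)-\lambda Q(\frac t\mu+\frac\mu2)$ is $-\frac1\mu\varphi(\frac t\mu-\frac\mu2)(1-e^{\ell-t})$, which vanishes at $t=\ell$. Taylor expansion now gives, for all $s$,

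$$b-\lambda a=H(s)\,\Delta(\mu/s,\lambda)-\varepsilon^2\,\frac\kappa\mu\Big(\tfrac12\xi(y)^2+\ell\xi'(y)\Big)+O(1/d). \tag{20}$$

*Three regions.* By (14), there is $c_0>0$ such that $\Delta(\mu/s,\lambda)\ge\Delta(\mu,\lambda)+c_0(1-s^2)$ for $s\le1$. Enlarge $M$ so that $c_0M\ge2\kappa_*\mu_*A$. For $s<1$, the right side of (17) equals $\Delta_1+c(1-s^2)-C/d$.

- If $y<-M$, then $1-s^2\ge M\varepsilon^2$. So (17) holds for any $c\le c_0/2$.
- If $-M\le y<0$, then $\Delta(\mu/s,\lambda)=\Delta(\mu,\lambda)-\varepsilon^2\kappa\mu y+O(\varepsilon^4)$. The total coefficient of $\varepsilon^2$ in (20) is Lipschitz in $(\mu,\lambda)$, uniformly in $y$. At $(\mu_*,\lambda_*)$ it is at least $\kappa_*\mu_*A'$, by Proposition 5. Since $A'>A_1$ and $1-s^2\le2M\varepsilon^2$, (17) holds for small $c$.
- If $s\ge1$, then $H=G/3$, and $\Delta(\mu/s,\lambda)$ is bounded away from zero for $s\le2$. The $\varepsilon^2$ term occurs only where $H\ge\frac12$. So (17) again holds for small $c$.

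Finally, $\Delta_1\ge3c$ for small $c$ and large $d$. □

### 5.2 Concentration over directions

Proposition 6 controls averages over $\delta$. To reach individual directions, we use a second-moment argument of the kind used for random projections by Diaconis and Freedman (1984). For a random vector $W$ we write $\hat W=W/|W|$, and $\hat W=e_1$ if $W=0$.

**Proposition 7.** *Let $F(s,t)\in[0,1]$ be measurable, and put $V(s)=\operatorname{Var}F(s,U_1)$. For any random vector $W$ in $\mathbb R^d$,*

$$\operatorname{Var}_U\,\mathbb E_WF(|W|,\langle\hat W,U\rangle)\le2S+\frac1{d-1},\qquad S=\sup_{|e|=1}\mathbb E\big[V(|W|)\langle\hat W,e\rangle^2\big].$$

*Proof.* Let $c_j(s)$ be the coefficients of $F(s,\cdot)$ in the orthonormal polynomials of $U_1$, so that $\sum_{j\ge1}c_j^2=V$. Let $P_j$ be the same polynomials normalized by $P_j(1)=1$, and let $W'$ be an independent copy of $W$. By the Funk–Hecke formula, the variance equals

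$$\mathbb E\sum_{j\ge1}c_j(|W|)\,c_j(|W'|)\,P_j(\langle\hat W,\hat W'\rangle).$$

The term $j=1$ is $|\mathbb E\,c_1(|W|)\hat W|^2\le S$.

Laplace's formula states that $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,Y)^j$, where $Y$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. (For both formulas see Atkinson and Han, 2012, Ch. 2.) Hence $|P_j(t)|\le t^2+\frac1{d-1}$ for $j\ge2$. Also $\sum_{j\ge2}|c_j(s)c_j(s')|\le\frac12(V(s)+V(s'))$. The remaining terms therefore total at most $S+\frac1{d-1}$. □

### 5.3 The matching noise

**Proposition 8.** *Fix $A_2>A$. For large $d$, there is a spherical $q$ with $\Psi(1;q)\ge m$ and*

$$r_q(g)\ge r:=\mu_*(1-A_2d^{-2/3})/\sqrt d .$$

*Proof.* The function $w_0(z)=\mathrm{Ai}((\ell_*z-A)/\sigma)$ vanishes at $0$ and is positive for $z>0$. It solves $-\frac2{\mu_*^2}w_0''+\ell_*zw_0=Aw_0$. On $[0,\infty)$, let $w\propto(1-z/M)_+\,w_0$ with $\int w^2=1$. Integration by parts shows that, for $M$ large,

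$$I:=\frac2{\mu_*^2}\int w'^2+\ell_*\int zw^2<A_2 .$$

Let $\varepsilon=d^{-1/3}$ and $n=\lceil M/\varepsilon\rceil$. For $0\le j\le n$ define probabilities and radii by

$$\pi_j\propto w(\varepsilon j)^2+\varepsilon^2,\qquad R_j=(\pi_j\lambda_*^{-j})^{1/d}\le1 .$$

Let $q_0=\sum_j\pi_j\,\mathrm{Unif}(B_{R_j})$. The smallest weights are $\pi_0=\pi_n=(1+o(1))\varepsilon^3$. So $\mu_j=r\sqrt d/R_j$ satisfies, uniformly in $j$,

$$\mu_j=\mu_*\big(1+\varepsilon^2(\ell_*\varepsilon j-A_2)+o(\varepsilon^2)\big).$$

For $j\ge1$ put $t_j=\pi_{j-1}/\pi_j-1$. Since $w$ is Lipschitz, $|\sqrt{\pi_j}-\sqrt{\pi_{j-1}}|=O(\varepsilon^{3/2})$. Thus $1+t_j$ stays in a compact subset of $(0,\infty)$, and $\pi_jt_j^2=O(\varepsilon^3)$. If $\varepsilon j\to z\in(0,M)$, then $t_j\to0$ and $\varepsilon^{-3}\pi_jt_j^2\to4w'(z)^2$. Telescoping and bounded convergence give

$$\sum\pi_jt_j=0,\qquad\sum\pi_jt_j^2=4\varepsilon^2\!\int w'^2+o(\varepsilon^2),\qquad\sum\pi_j|t_j|^3=o(\varepsilon^2).$$

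The $j$-th summand of $q_0$ has density $\lambda_*^j/\operatorname{vol}B_1$ on its ball. Pair its translate with $\lambda_*$ times the $(j-1)$-th summand, which has the same height. Under $q_0$, every test and every $|\delta|\le r$ then satisfy

$$\begin{aligned}\beta-\lambda_*\alpha&\le\pi_0+\sum_{j\ge1}\pi_j\frac{\operatorname{vol}((B_{R_j}+\delta)\setminus B_{R_{j-1}})}{\operatorname{vol}B_{R_j}}\\&\le\sum_{j\ge1}\pi_j\,\Delta\big(\mu_j,\lambda_*(1+t_j)\big)+O(1/d)\\&=\Delta(\mu_*,\lambda_*)+\varepsilon^2\kappa_*\mu_*(I-A_2)+o(\varepsilon^2).\end{aligned}$$

The second line uses (4) and (16). The third is Taylor expansion with (14), where the remainder in term $j$ is $O(|t_j|^3+\varepsilon^2|t_j|)+o(\varepsilon^2)$. For large $d$ the bound is strictly below $\Delta(\mu_*,\lambda_*)$.

Now take $q=mq_0+(1-m)\,\mathrm{Unif}(B_N)$. Since $\lambda_*>1$, the second part adds at most $1-2Q_{d+2}(r/(2N))$ to $\beta-\lambda_*\alpha$. For large $N$ we obtain

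$$\beta-\lambda_*\alpha<m\Delta(\mu_*,\lambda_*)=\tfrac12-\lambda_*(1-g),$$

which is (2). □

**Theorem 2.** *For fixed $\frac32-g<m\le1$, as $d\to\infty$,*

$$\rho_d(m,g)=\frac{u-v}{\sqrt d}\Big(1-z_0\Big(\frac{(u+v)^2}2\Big)^{1/3}d^{-2/3}+o(d^{-2/3})\Big).$$

*The same expansion holds if the supremum is taken over all distributions with $\Psi(1;q)\ge m$.*

*Proof.* Proposition 8 gives the lower bound. For the upper bound, fix $0<A_0<A_1<A$ and put $r=\mu_*(1-A_0d^{-2/3})/\sqrt d$. Let $q$ be any distribution with $\Psi(1;q)\ge m$, and suppose that every $\delta$ of length $r$ is safe. We derive a contradiction for large $d$.

*Step 1: remove dominant directions.* Write $\Pi_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$. By compactness, some $\mathcal S$ maximizes

$$\mathbb EG(|\Pi_{\mathcal S}Z|)-\frac{\log d}d\operatorname{codim}\mathcal S .$$

Let $k=\dim\mathcal S$ and $W=\Pi_{\mathcal S}Z$. Then $\mathbb P(|W|<1)\ge m$. Since $\mathbb EG(|Z|)\ge3m$, comparison with $\mathbb R^d$ gives

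$$\mathbb EG(|W|)-3m\ge\frac{d-k}d\log d. \tag{21}$$

In particular $k/d\to1$.

Removing a further unit direction $e\in\mathcal S$ never decreases $G(|W|)$, and increases it by $\langle W,e\rangle^2$ when $|W|\le2$. By maximality,

$$\mathbb E\big[\langle W,e\rangle^2\,1\{|W|\le2\}\big]\le\frac{\log d}d. \tag{22}$$

From now on $\delta$ is uniform on the sphere of radius $r$ in $\mathcal S$. Each such $\delta$ is safe for the noise $W$, because a test on $\mathcal S$ can be composed with $\Pi_{\mathcal S}$.

*Step 2: means and variances.* Apply Proposition 6 in dimension $k$ with $\mu=r\sqrt k$. By (5), (17) and (21), the kernel for $\lambda$ satisfies

$$\mathbb E\beta_\delta-\lambda\,\mathbb E\alpha_\delta\ge m\Delta_1+c\,\frac{d-k}d\log d-O(1/d).$$

Since $0\le\mu_*-\mu\le\mu_*(A_0d^{-2/3}+\frac{d-k}d)$, (14) gives

$$\Delta(\mu,\lambda)\ge\Delta(\mu_*,\lambda)-\mu_*\big(\kappa_*+C|\lambda-\lambda_*|+o(1)\big)\Big(A_0d^{-2/3}+\frac{d-k}d\Big).$$

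The term containing $\log d$ absorbs the loss of order $(d-k)/d$. Hence

$$\mathbb E\beta_\delta-\lambda\,\mathbb E\alpha_\delta\ge m\Delta(\mu_*,\lambda)+\big(m\kappa_*\mu_*(A_1-A_0)-C'|\lambda-\lambda_*|-o(1)\big)d^{-2/3}.$$

Half of the quadratic term in (15) absorbs $C'|\lambda-\lambda_*|d^{-2/3}$, at a cost of $O(d^{-4/3})$. So for some $c_1>0$,

$$\mathbb E\beta_\delta-\tfrac12-\lambda\big(\mathbb E\alpha_\delta-(1-g)\big)\ge c_1\big(d^{-2/3}+(\lambda-\lambda_*)^2\big). \tag{23}$$

A $[0,1]$-valued variable with mean $b$ has variance at most $b(1-b)$. So Proposition 7, (18) and (22) bound the standard deviations:

$$\operatorname{sd}(\alpha_\delta),\ \operatorname{sd}(\beta_\delta)\le\zeta:=C\sqrt{(\log d)/d}.$$

*Step 3: direction-dependent thresholds.* Let $\lambda_\delta$ be the smallest $\lambda\in[\frac12,\Lambda]$ for which the non-strict form of (2) holds for $W$. It suffices to check this inequality on continuous tests. The admissible pairs $(\delta,\lambda)$ therefore form a closed set, and $\lambda_\delta$ is well defined and measurable.

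Let $\omega(\delta)\ge0$ be bounded with mean one, and use the kernel for $\bar\lambda=\mathbb E[\omega\lambda_\delta]\in[\frac12,\Lambda]$. By the definition of $\lambda_\delta$,

$$\mathbb E\big[\omega\big(\beta_\delta-\tfrac12-\lambda_\delta(\alpha_\delta-(1-g))\big)\big]\le0 .$$

This expectation equals the left side of (23) at $\bar\lambda$, plus $\operatorname{Cov}(\omega,\beta_\delta)-\operatorname{Cov}(\omega\lambda_\delta,\alpha_\delta)$. Therefore

$$c_1\big(d^{-2/3}+(\bar\lambda-\lambda_*)^2\big)\le\zeta\big(\operatorname{sd}(\omega)+\operatorname{sd}(\omega\lambda_\delta)\big). \tag{24}$$

Let $Y$ be the positive or the negative part of $\lambda_\delta-\lambda_*$. If $\mathbb EY>0$, take $\omega=Y/\mathbb EY$. Then $|\bar\lambda-\lambda_*|=\|Y\|_2^2/\mathbb EY$, and (24) gives

$$c_1\|Y\|_2^3\le(1+\Lambda)\,\zeta\,\mathbb EY\le(1+\Lambda)\,\zeta\,\|Y\|_2 .$$

Thus $\operatorname{sd}(\lambda_\delta)=O(\zeta^{1/2})$. Finally, take $\omega=1$ in (24). This yields

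$$d^{-2/3}=O(\zeta^{3/2})=O\big((\log d)^{3/4}\,d^{-3/4}\big),$$

which is false for large $d$. □

Both theorems remain sharp over continuous densities. Indeed, convolving our examples with a narrow spherical bump keeps every safe perturbation safe, and an arbitrarily small rescaling restores $\Psi(1;q)\ge m$.

## 6 EXTENSION TO $l_p$ $(p>2)$

Our examples are spherical, so they also determine the constant in the first bound of Corollary 3 of Wu et al.

**Corollary 2.** *Let $2<p\le\infty$. Over spherical $q$ with $\Psi(R;q)\ge m$, the supremum of the certified $l_p$ radius is $R\,d^{1/p-1/2}$ times the expression in Theorem 1 or Theorem 2, under the hypotheses of that theorem.*

*Proof.* For spherical $q$, whether $\delta$ is safe depends only on $|\delta|$. The Euclidean lengths in an $l_p$ ball of radius $t$ fill the interval $[0,d^{1/2-1/p}t]$. So the certified $l_p$ radius is $d^{1/p-1/2}r_q(g)$. □

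## 7 LIMITATIONS

Like (1), our bounds concern certificates that use only $g$. They do not cover methods with more information, such as that of Li et al. (2022). Theorem 1 uses origin symmetry, and we have not optimized its restriction $r\le\frac13$. Theorem 2 is asymptotic, with no explicit error term. The boundary values $m=g-\frac12$ and $m=\frac32-g$ are not treated.

## 8 NUMERICAL COMPARISON

The table evaluates the limit of $\sqrt d$ times each constant at $g=0.9$. The third value of $m$ is the one used in Corollary 1 of Wu et al., who round the constant up to $5$.

| $m$ | $0.5$ | $0.75$ | $g/(1-5\cdot10^{-7})$ | $0.95$ | $1$ |
|---|---|---|---|---|---|
| Bound (1) | none | none | 4.89 | 1.62 | 1.28 |
| Optimal | 2.56 | 1.54 | 1.36 | 1.32 | 1.28 |

For bounded noise, $m=1$, bound (1) has the correct leading term. The optimum at $g=0.9$ is then smaller by the factor $1-(A+o(1))d^{-2/3}$, with $A\approx2.19$.

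## 9 CONCLUSION

Any quantile of the noise norm above level $g-\frac12$ forces a certified radius of order at most $d^{-1/2}$ times that quantile. Below level $\frac32-g$, the optimal constant has a closed form and comes from uniform noise on a ball. Above that level, layered noise with an Airy profile is optimal to second order among all distributions.

**Future work.** It remains open to find $\rho_d$ exactly above the transition, to describe the transition window, and to decide whether Theorem 1 holds without symmetry.

## References

W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, and L. Sankar. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. *ISIT*, 2023.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

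A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 21, 2020.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23, 1987.

Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*, 62, 2016.

A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

L. Li, J. Zhang, T. Xie, and B. Li. Double sampling randomized smoothing. *ICML*, 2022.

J. M. Mazón, J. D. Rossi, and J. Toledo. *Nonlocal Perimeter, Curvature and Minimal Surfaces for Measurable Sets*. Birkhäuser, 2019.

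Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.

Y. Wu, A. Bojchevski, A. Kuvshinov, and S. Günnemann. Completing the picture: Randomized smoothing suffers from the curse of dimensionality for a large family of distributions. *AISTATS*, 2021.

S. Xia, Y. Yu, X. Jiang, and H. Ding. Mitigating the curse of dimensionality for certified robustness via dual randomized smoothing. *ICLR*, 2024.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
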